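# Threshold Aggregation Simulates a Trusted Curator: One-round differential privacy against malicious clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated analytics can be built on a trusted aggregator that counts clients' votes and withholds every count below a threshold $\tau$. This is little more than a shuffler does, and one round of shuffling is exponentially weaker than a trusted curator once clients collude. In this paper, we show that the threshold closes this gap. Every mechanism on finite data can be simulated, up to arbitrarily small statistical error, by a single round of thresholded histograms with one vote per client in each. Privacy holds when the analyst colludes with fewer than $(n-1)/2$ of the $n$ clients, who may vote arbitrarily. Such a coalition can spoil the answer, but learns no more than one output of the mechanism. Any $3\le\tau\le n/2+1$ will do, provided each histogram polls $2\tau-2$ designated clients (all of them when $\tau=n/2+1$). No keys or computational assumptions are needed. Against fewer than $n/3$ clients, the number of histograms is polynomial in $n$ and the formula size of the mechanism. Private selection among $d$ options then takes $O(\log d)$ clients. We show that selection remains impossible up to order $\sqrt d$ clients if the threshold or the one-vote limit is removed, or if dropouts must be tolerated.

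## 1 INTRODUCTION

A central aim of federated analytics is to obtain the accuracy of a trusted curator while trusting as little as possible. The usual compromise is to trust one simple service that does not depend on the analysis being run. The best studied is the shuffler, which reveals only the histogram of the messages it receives (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019). One round of shuffling can simulate any curator if the analyst acts alone (Bitansky et al., 2025). It cannot do so if a constant fraction of the clients side with the analyst: choosing the most popular of $d$ options then takes $\Omega(\sqrt d)$ clients, where a curator needs $O(\log d)$ (Cheu and Ullman, 2021).

Bharadwaj and Cormode (2021) work with a service that also deletes the small counts. They show that sampling and thresholding give differentially private histograms, heavy hitters and quantiles. They locate their model between the shuffle and central models, and ask which other computations can profit from their approach. In this paper, we study the power of the threshold step. We find that, with enough histograms running in parallel, it gives the full power of the central model.

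**Our contributions.** Throughout, the aggregator is trusted, each client has at most one vote per histogram, and all histograms close at the same time.

- We show that one round of thresholded histograms simulates any finite mechanism, with statistical privacy against the analyst and fewer than $(n-1)/2$ malicious clients (Theorem 2). This holds for every $3\le\tau\le n/2+1$, with $2\tau-2$ designated clients polled in each histogram.
- We show that polynomially many histograms suffice when fewer than $n/3$ clients are malicious and the mechanism has polynomial formula size. This gives private selection from $O(\log d)$ clients, an exponential improvement over one-round shuffling under collusion.
- We show that the improvement is lost without the threshold, without the one-vote limit, or if the protocol must survive a quarter of the clients dropping out (Theorem 3).

The weakness of shuffling is that a coalition can subtract its own messages from the output and insert others. It thereby reruns the computation on as many inputs as it likes. A threshold can prevent this by a counting argument. If $2\tau-2$ clients are polled, then all but one of them together can bring only one bucket to within a vote of publication. They can therefore test the last client's vote against only one bucket. We turn this into a lock that releases one of two keys, and never both. The locks let each client publish a program that can be evaluated only once, which removes the second round from a standard secure computation.

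The chief point of comparison is the protocol of Beimel et al. (2020), which simulates a curator with two rounds of shuffling when a colluding minority follows the protocol. We use one round and let the coalition deviate. Ours is a feasibility result: the polynomial overhead is large, and an attack can destroy the accuracy of the answer.

## 2 PRELIMINARIES

There are $n$ clients, and client $i$ holds $x_i\in\{0,1\}^d$. A *mechanism* $\mathcal M$ computes a bit string from $x=(x_1,\dots,x_n)$ and a fixed number of fair coins. Every randomized map between finite sets can be approximated arbitrarily well in this form. The *size* of $\mathcal M$ is the number of its inputs and coins plus the total size of formulas, over AND, XOR and constants, for its output bits.

The mechanism is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]+\delta$$
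for all events $E$ and all $x,x'$ that differ in one client's value (Dwork and Roth, 2014). We write $A\approx_\eta B$ for total variation distance at most $\eta$, and $[\,\cdot\,]$ for the indicator of a condition.

**Computational model.** A protocol specifies a list of histograms. Each has a finite set of buckets and a public *cohort* of clients who may vote in it. Using its input and private coins, each client casts at most one vote in each of its histograms. For every histogram, the aggregator publishes the buckets with at least $\tau$ votes, together with their counts. The analyst computes an answer from what is published. Nothing is published until all votes are in. Clients know their own index, and they share no keys or randomness.

An *attack* consists of a coalition $T$ of clients and any choice of their votes that obeys these rules. Its *view* is everything the aggregator publishes. We write $H$ for the remaining, honest, clients. Since there is a single round, a randomized attack is a mixture of fixed ones. A protocol is $(\epsilon,\delta)$-DP *against $t$ clients* if the view of every attack with $|T|\le t$ is $(\epsilon,\delta)$-DP as a function of $x_H$.

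We say that a view $V$ is *$\eta$-simulated by $\mathcal M$* if there are a random variable $\omega$, substitute inputs $x'_T(\omega)$ and a randomized map $\mathrm{Sim}$, none depending on $x_H$, such that for all $x_H$,
$$V\approx_\eta \mathrm{Sim}\big(\omega,\ \mathcal M(x_H,x'_T(\omega))\big).$$
Here $\mathcal M$ uses fresh coins. If $\mathcal M$ is $(\epsilon,\delta)$-DP, then so is the right-hand side, and hence $V$ is $(\epsilon,\delta+(1+e^\epsilon)\eta)$-DP.

**Two known tools.** The first is a randomized encoding of formulas.

**Lemma 1** (Ishai and Kushilevitz, 2002). *Let $f$ be computed by arithmetic formulas of total size $S$ over a finite field. There is a polynomial map $\hat f(\xi;\rho)$ of size $\mathrm{poly}(S)$, of total degree at most 3 and degree at most 1 in $\xi$, with two properties. For every $\rho$, the value $\hat f(\xi;\rho)$ determines $f(\xi)$ through a fixed decoder. For uniform $\rho$, the distribution of $\hat f(\xi;\rho)$ depends only on $f(\xi)$.*

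This lets a client *garble* a Boolean function $G(w;z)$ for which it holds $z$. Over $\mathbb F_2$, write $\hat G(w,z;\rho)=B_*+\sum_k w_kB_k$, where $B_*$ and the $B_k$ do not depend on $w$. Choose uniform vectors $D_k$, and define the *labels*
$$L_{k,b}=bB_k+D_k,\qquad L_*=B_*+\textstyle\sum_kD_k .$$
For any fixed $w$, the strings $L_*$ and $(L_{k,w_k})_k$ are uniform subject to summing to $\hat G(w,z;\rho)$. So they determine $G(w;z)$, and their distribution depends only on that value.

The second tool detects additive tampering. Cut a message into blocks $\mu\in\mathbb F_{2^\lambda}$, and encode each as $(\mu,r,r^3+\mu r)$ with a fresh uniform $r$. The decoder rejects unless every triple has this form.

**Lemma 2** (Cramer et al., 2008). *For any message, if a fixed nonzero string is added to its encoding, the result is accepted with probability at most $2^{1-\lambda}$.*

Lemma 1 is used as published. Proofs of the other lemmas are given in the Appendix.

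## 3 CURATOR SIMULATION FROM THRESHOLDED HISTOGRAMS

Fix a threshold $3\le\tau\le n/2+1$ and a security parameter $\lambda$. Each of our histograms has at most three *active* clients. Its cohort is completed to size $2\tau-2$ by arbitrary other clients, the *fillers*. Fillers cast fixed public votes, and abstain unless we say otherwise.

### 3.1 Sums and locks

**Sums.** To publish the sum of two clients' bits, we use one bucket. It receives the votes of $\tau-1$ fillers, who are available because $2\tau-4\ge\tau-1$. Each active client votes for it exactly when its bit is 1. The analyst reads off the sum, taking a missing count to mean zero. If both active clients are honest, the output under any attack is a function of their sum. With one active client, the same histogram publishes a bit.

To publish $\alpha\oplus\beta$ for bits held by two clients, they choose uniform strings $y,p\in\{0,1\}^\lambda$ with parities $\alpha$ and $\beta$. They then publish the integer sums $s_h=y_h+p_h$ for $h=1,\dots,\lambda$. We call this the *XOR procedure*.

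**Lemma 3.** *The parity of $\sum_hs_h$ is $\alpha\oplus\beta$. The distribution of $(s_1,\dots,s_\lambda)$ is within $2^{1-\lambda}$ of one that depends only on $\alpha\oplus\beta$.*

**Locks.** Suppose clients $j$ and $i$ hold bits $y$ and $p$, with sum $s$, and let $\theta\in\{1,2\}$. A *lock* lets a third client $\ell$, the *key holder*, release one of two $\Lambda$-bit keys according to whether $s\ge\theta$. It uses $N=4(\Lambda+\lambda)$ histograms with buckets $\{0,1\}$. In each of them:

- client $j$ votes for bucket $y$, and client $i$ for bucket $p$;
- $\tau-1-\theta$ fillers vote for 1, and the other $\tau-4+\theta$ fillers vote for 0;
- the key holder votes for 0, votes for 1, or abstains, each with probability $1/3$, independently across histograms.

Let $u^b\in\mathbb F_2^N$ indicate the histograms in which $\ell$ votes for $b$. The key holder also publishes a uniform $\Lambda\times N$ binary matrix $A$. Its keys are $K_0=Au^0$ and $K_1=Au^1$.

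**Lemma 4.** *(a) If everyone is honest, an analyst who knows $s$ recovers $K_b$ for $b=[s\ge\theta]$.*

*(b) Let $\ell$ be honest, and fix all other votes in the $N$ histograms arbitrarily. There is a bit $w$, determined by the tallies of those other votes, such that*
$$(A,\ O,\ K_w,\ K_{1-w})\approx_{2^{-\lambda}}(A,\ O,\ K_w,\ U).$$
*Here $O$ is the output of the $N$ histograms, and $U$ is an independent uniform string.*

An attacker may therefore change which key is released, but cannot obtain both. Also, $y$ and $p$ affect the tallies only through their sum.

**Numeric Example.** Take $\tau=20$, so that cohorts have 38 members, and let $\theta=1$. The fillers put 18 votes on bucket 1 and 17 on bucket 0. If $s=1$, the tallies before the key holder votes are 19 and 18. Bucket 1 is then published exactly when the key holder votes for it, and bucket 0 is never published. To test both buckets, the other 37 members would need 38 votes.

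### 3.2 Two rounds in one

A *relay protocol* has two rounds. First, each client $j$ computes fixed-length messages $\mu_{j,1},\dots,\mu_{j,n}$ from its input and coins, and sends $\mu_{j,i}$ privately to client $i$. Second, each client $i$ announces $g_i(\mu_{1,i},\dots,\mu_{n,i})$, where $g_i$ is a public deterministic function. The message $\mu_{i,i}$ carries whatever $i$ needs to remember. The *size* of the protocol is its total message length plus the formula sizes of the $g_i$.

A *relay attack* by $T$ fixes the messages from $T$ to $H$ in advance. Its view consists of the messages from $H$ to $T$ and the announcements of $H$.

**Theorem 1.** *Let $3\le\tau\le n/2+1$ and $0<\eta<1/2$. Any relay protocol of size $S$ can be converted to one round of $\mathrm{poly}(n,S,\log(1/\eta))$ histograms, with cohorts of size $2\tau-2$, so that the following hold.*

1. *If everyone is honest, the analyst recovers all the announcements.*
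2. *For every attack with $|T|\le n-3$, there is a random relay attack by $T$, chosen independently of the inputs, from which the real view can be generated to within distance $\eta$. The generator uses only the randomness of that choice, the relay view and fresh coins.*

*Proof.* Each client computes its relay messages. For each client $i$ we then run a *block* of histograms, with fresh coins. The block has three parts, all executed at once.

**Part 1: masked delivery.** Each $j\ne i$ encodes $\mu_{j,i}$ as in Lemma 2, obtaining a string $a_j$. Client $i$ picks a uniform pad $\pi_j$ of the same length. They publish $a_j\oplus\pi_j$ bit by bit with the XOR procedure.

With each sum $s=y+p$ published in this way, we associate two *wires*, whose intended values are $[s\ge1]$ and $[s\ge2]$. The XOR of these two values is $s\bmod 2$. Each bit of $a_j\oplus\pi_j$ is therefore the XOR of the intended values of $2\lambda$ wires.

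**Part 2: garbling.** Given values $w$ for all the wires, let $z_j(w)$ be the string obtained by taking these XORs over the wires of client $j$. Define $G_i(w;\pi,\mu_{i,i})$ as follows. It decodes $z_j(w)\oplus\pi_j$ for every $j\neq i$, and returns $\bot$ if any decoding rejects. Otherwise it returns $g_i$ of the decoded messages and $\mu_{i,i}$.

The decoding tests are cubic equations in the message bits, so $G_i$ has formula size $\mathrm{poly}(n,S,\lambda)$. Client $i$ garbles it, obtaining labels of some length $\Lambda=\mathrm{poly}(n,S,\lambda)$, and publishes $L_*$.

**Part 3: locking.** Consider a wire $k$ of client $j$, with intended value $[y+p\ge\theta]$. Client $i$ splits each label $L_{k,b}$ into uniform XOR shares $L^\ell_{k,b}$, one for each $\ell\notin\{i,j\}$. Each such $\ell$ is the key holder of a lock on $(y,p,\theta)$, with keys $K^\ell_{k,0}$ and $K^\ell_{k,1}$. For both values of $b$, clients $i$ and $\ell$ publish $L^\ell_{k,b}\oplus K^\ell_{k,b}$ with the XOR procedure.

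Every vote is a function of the voter's own input and coins, so this takes one round.

*Correctness.* The analyst reads the sums in Part 1. By Lemma 4(a), it obtains every key for the intended value of each wire, and hence the corresponding label. The labels give the value of $G_i$, which is the announcement of $i$.

*Privacy.* Fix an attack, and condition on the honest clients' relay messages. The blocks are then independent, so we treat them separately.

**Case 1: $i\in T$.** The honest votes in this block are functions of the messages $\mu_{j,i}$ for $j\in H$, and of fresh coins. These messages are in the relay view, so the block can be generated exactly.

**Case 2: $i\in H$.** For honest $j$, let $\sigma_j$ be the list of sums formed by $j$ and $i$ in Part 1. For $j\in T$, let $\sigma_j$ be the list of bits $p$ that $i$ uses with $j$. In either case, $\sigma_j$ determines the outputs of their histograms in Part 1. In each lock on a wire of $j$, it also determines the tally of all votes other than the key holder's.

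Condition for now on all the coins of Part 1. Since $|H|\ge3$, every wire $k$ has an honest key holder; fix one and call it $\ell(k)$. Let $w_k$ be the bit that Lemma 4(b) assigns to its lock. For a wire of client $j$, the bit $w_k$ is a function of $\sigma_j$. We simplify the block in four steps.

(i) The shares $L^\ell_{k,b}$ with $\ell\ne\ell(k)$ are uniform and independent of the labels. These shares, and all histograms of Part 3 for these key holders, can be generated from $\sigma=(\sigma_j)_j$ alone.

(ii) For $\ell=\ell(k)$, both parties to the XOR procedure are honest. By Lemma 3, its histograms can be generated from the two strings $L^\ell_{k,b}\oplus K^\ell_{k,b}$.

(iii) By Lemma 4(b), the string with $b=1-w_k$ can be replaced by an independent uniform string.

(iv) What remains depends on the garbling only through $L_*$ and $(L_{k,w_k})_k$. The vector $w$ is independent of the garbling coins. So these labels can be generated from the single value $G_i(w;\pi,\mu_{i,i})$.

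Thus, up to the errors in (ii) and (iii), the block is generated from $\sigma$ and that value. We now drop the conditioning on the coins of Part 1, and identify the value.

For $j\in T$, the string $z_j(w)\oplus\pi_j$ is a function of $\sigma_j$, which is independent of all honest inputs and relay coins. If it decodes, we let the result be the message from $j$ to $i$ in our relay attack. If it does not, we send a default message and mark $i$ as *silenced*.

For $j\in H$, the parities of the sums in $\sigma_j$ spell out $a_j\oplus\pi_j$. Hence
$$z_j(w)\oplus\pi_j=a_j\oplus e_j,$$
where the offset $e_j$ is the XOR of $z_j(w)$ with those parities. It is a function of $\sigma_j$. Once the value of $G_i$ is written in this form, the pad $\pi_j$ enters only through $\sigma_j$.

By Lemma 3, we may generate $\sigma_j$ from $a_j\oplus\pi_j$, which is uniform and independent of $a_j$. After this change, $\sigma_j$ and $e_j$ are independent of $a_j$. If $e_j=0$, decoding returns $\mu_{j,i}$. If $e_j\ne0$, Lemma 2 shows that decoding rejects, except with probability $2^{1-\lambda}$; in this case we again mark $i$ as silenced.

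We have now drawn $\sigma$ independently of the inputs. It determines the corrupt messages to $i$, and whether $i$ is silenced. The value of $G_i$ is $\bot$ if $i$ is silenced, and otherwise it is the announcement of $i$ under the relay attack. This gives the required generator.

There are $\mathrm{poly}(n,S,\lambda)$ appeals to Lemmas 2–4 over all blocks, and each costs at most $2^{1-\lambda}$. Taking $\lambda=O(\log(nS/\eta))$ makes the total at most $\eta$. ∎

### 3.3 Main simulation result

It remains to supply a relay protocol for $\mathcal M$. Two-round protocols for fewer than $n/3$ malicious parties are known (Ishai et al., 2010). We prove the version we need, since we must also bound the formula size of the second round.

**Lemma 5.** *Every mechanism $\mathcal M$ of size $S$ has a relay protocol of size $\mathrm{poly}(n,S)$ whose honest announcements can be decoded to a sample of $\mathcal M(x)$. The view of every relay attack with $|T|<n/3$ is $0$-simulated by $\mathcal M$.*

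**Theorem 2.** *Let $\mathcal M$ be a mechanism of size $S$, let $3\le\tau\le n/2+1$, and let $0<\eta<1/2$. There are one-round protocols, with threshold $\tau$ and cohorts of size $2\tau-2$, that achieve the following.*

*(a) The first uses $\mathrm{poly}(n,S,\log(1/\eta))$ histograms. Its honest answer is distributed exactly as $\mathcal M(x)$. The view of every attack with $|T|<n/3$ is $\eta$-simulated by $\mathcal M$.*

*(b) The second uses finitely many histograms. Its honest answer is within distance $\eta$ of $\mathcal M(x)$. The view of every attack with $|T|<(n-1)/2$ is $\eta$-simulated by $\mathcal M$.*

*In particular, if $\mathcal M$ is $(\epsilon,\delta)$-DP, each protocol is $(\epsilon,\delta+(1+e^\epsilon)\eta)$-DP against these coalitions.*

*Proof.* As $n\ge4$, both bounds on $|T|$ imply $|T|\le n-3$. Part (a) follows by applying Theorem 1 to the protocol of Lemma 5.

For part (b), we use the following result of Applebaum et al. (2019) and Ananth et al. (2019). Every finite function has a two-round protocol over private point-to-point channels that is statistically secure, with selective abort and arbitrarily small error, against any malicious minority of the parties. We need two consequences of this, each up to that error. Honest executions are correct. A minority's view can be simulated from its outputs in one evaluation of the function, on inputs that it substitutes for its own.

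Apply the result with error $\eta/2$ to the $n$ clients and an extra party 0. Client $i$ inputs $x_i$ and a uniform string $R_i$. Party 0 has no input, and it alone receives an output, namely $\mathcal M(x)$ computed with coins $\bigoplus_iR_i$.

We cast this as a relay protocol. The relay messages are the first-round messages, and $\mu_{i,i}$ holds the input and coins of $i$. Client 1 also plays the first round of party 0, and includes the coins of party 0 in its announcement. Each client announces its messages to party 0 from both rounds. The analyst can then finish the computation of party 0.

The view of a relay attack by $T$ is contained in the view of an attack by $T\cup\{0\}$. This is a minority of the $n+1$ parties when $|T|<(n-1)/2$. The substituted inputs are independent of the honest strings $R_i$, so the one evaluation of $\mathcal M$ has uniform coins. Hence the relay view is $(\eta/2)$-simulated by $\mathcal M$. Applying Theorem 1 with error $\eta/2$ completes the proof. ∎

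**Remark.** When $n$ is even and $\tau=n/2+1$, every cohort is the whole population, and part (b) covers every strict minority. The aggregator then needs no cohort lists. Its whole task is to report, for each histogram, the bucket with an absolute majority (if there is one) and its count.

## 4 SELECTION VIA THRESHOLDED HISTOGRAMS

In the *selection* problem, each client holds a vector in $\{-1,1\}^d$, where $d\ge2$. On every dataset, with probability at least $0.9$, the analyst must name a coordinate whose mean is within $1/20$ of the largest.

### 4.1 Logarithmically many clients suffice

**Lemma 6.** *There is a constant $C$ with the following property. Let $0<\epsilon\le1$, $0<\delta\le1/2$, $n\ge C\log(d)/\epsilon$ and $3\le\tau\le n/2+1$. Then one round of $\mathrm{poly}(n,d,\log(1/\delta))$ histograms solves selection, and is $(\epsilon,\delta)$-DP against any fewer than $n/3$ clients.*

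### 4.2 What the result depends on

Our protocol relies on the threshold, on the one-vote limit, and on every client taking part. We next show that none of these can be given up. Case (a) below is essentially the theorem of Cheu and Ullman (2021), and we adapt their hybrid argument to the other two.

**Theorem 3.** *There are constants $c,C>0$ such that the following holds when $C\log d\le n\le c\sqrt d$, $\epsilon\le1$ and $\delta\le c/n$. For any cohorts and any number of histograms, no one-round protocol solves selection and is $(\epsilon,\delta)$-DP against $n/4$ clients in any of these settings:*

*(a) $\tau=1$;*

*(b) $\tau$ is arbitrary, but a client may vote once for each of several buckets in a histogram;*

*(c) $\tau$ is arbitrary, but whenever up to $n/4$ clients cast no votes, the protocol must solve selection for the remaining clients.*

*Proof.* Let $t=\lfloor n/4\rfloor$. Let $U$ be uniform on $\{-1,1\}^d$, and let $P_v$ be $U$ conditioned on coordinate $v$ being 1. For $0\le j\le t$, let $Y_j(v)$ be the answer when the last $j$ clients draw inputs from $P_v$ and the others from $U$. In setting (c), each of the last $t$ clients also drops out independently with probability $1/2$.

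In the experiment $Y_t(v)$, the sum of coordinate $v$ over the participants has mean at least $t/2\ge n/10$. Every other coordinate sum has mean zero. By Hoeffding's inequality, for large $C$, all $d$ sums are within $n/50$ of their means with probability at least $0.9$. Then $v$ is the only correct answer, so $\Pr[Y_t(v)=v]\ge0.8$. In contrast, $Y_0$ does not depend on $v$, and it equals a uniformly chosen $v$ with probability $1/d$.

The experiments $Y_{j-1}(v)$ and $Y_j(v)$ differ only at client $i=n-j+1$. We claim that the later clients have an attack, not depending on $v$, whose view $W$ lets them complete the experiment for every $v$.

- In (a), they abstain. They see the exact honest counts and can add any votes to them.
- In (b), they vote for every bucket. They learn the honest count of every bucket that any votes of theirs could bring to the threshold.
- In (c), condition on which of the clients up to $i$ drop out. If $i$ drops out, the two experiments agree. Otherwise, count the dropouts as members of the coalition, which still has at most $t$ members. The later clients vote honestly on inputs from $U$, and we include their inputs and votes in $W$. Given $v$, they delete the votes of those members whose coordinate $v$ is $-1$. Deleting votes only lowers counts, so they can compute the resulting output. It has the required distribution.

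Let $Q_x$ be the distribution of $W$ when client $i$ holds $x$ and the earlier clients draw from $U$. Let $Q=\mathsf E_{x\sim U}Q_x$. By privacy, $Q_x=A_x+B_x$, where $A_x=\min(Q_x,e^\epsilon Q)$ and $B_x$ has total mass at most $\delta$. Switching client $i$ from $U$ to $P_v$ changes the probability of a view $w$ by $\mathsf E_{x\sim U}[x_vQ_x(w)]$. The functions $x\mapsto x_v$ are orthonormal, so
$$\frac1d\sum_v\big|\mathsf E[x_vA_x(w)]\big|\le\sqrt{\frac{\mathsf E[A_x(w)^2]}{d}}\le\frac{e^\epsilon Q(w)}{\sqrt d}.$$

Summing over $w$, the distance between $Y_{j-1}(v)$ and $Y_j(v)$ is at most $\frac12(e/\sqrt d+\delta)$ on average over $v$. Summing over $j$ gives
$$0.8\le\frac1d+\frac n8\Big(\frac e{\sqrt d}+\delta\Big)\le c^2+\frac{c(e+1)}8,$$
which is false for small $c$. ∎

## 5 RELATED WORK

**Thresholding.** The shuffler of Bittau et al. (2017) already discards small crowds. Zhu et al. (2020) combine sampling with a threshold to find heavy hitters, and Bharadwaj and Cormode (2021) extend this to counts. Davidson et al. (2022) implement threshold reporting cryptographically. In these works the threshold hides rare data values. Here it limits what a coalition can ask, and no sampling is used.

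**The power of shuffling.** Balcer et al. (2021) relate shuffling under collusion to pan-privacy, and Cheu and Ullman (2021) derive exponential lower bounds from this connection. The underlying obstacle is the residual-function attack of non-interactive secure computation (Halevi et al., 2011).

On the positive side, Halevi et al. (2023) compute all functions with one shuffle under cryptographic assumptions, and Bitansky et al. (2025) do so with statistical security. Neither can escape the lower bound under collusion. The closest work to ours is the two-round protocol of Beimel et al. (2020). Our XOR procedure uses the same idea as their message transmission, which goes back to Ishai et al. (2006): a sum of 1 hides which party contributed it.

**Secure computation.** Garbling a party's next message to save a round is due to Garg et al. (2014). Combining garbled circuits with devices that release one of two keys gives one-time programs (Goldwasser et al., 2008; Goyal et al., 2010). The hashing in our lock follows the construction of string oblivious transfer by Brassard et al. (2003). Lemma 5 is a variant of the protocols of Ishai and Kushilevitz (2000) and Ishai et al. (2010). What is new here is that thresholded counts provide such a device, and that it can be driven by the sum of two private bits and withstand arbitrary votes from the rest of the cohort.

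## 6 CONCLUDING REMARKS

We have shown that a threshold and a one-vote limit turn a histogram aggregator into a one-round substitute for a trusted curator, provided malicious clients are fewer than $(n-1)/2$ and everyone takes part. The deleted counts are what keep a coalition from replaying the computation.

Several questions remain. We do not know whether a malicious majority can be tolerated: Theorem 1 needs only three honest clients, but the relay protocols that we feed it need more. Our locks also tie the cohort size to the threshold. It would be interesting to handle a small threshold when every histogram is open to the whole population, or a single histogram with a cap on each client's total number of votes. Finally, the general construction is far too large to deploy, and it is natural to look for direct and compact protocols for tasks such as selection.

## References

Ananth, P., Choudhuri, A. R., Goel, A., and Jain, A. (2019). Two round information-theoretic MPC with malicious security. *EUROCRYPT*.

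Applebaum, B., Brakerski, Z., and Tsabary, R. (2019). Degree 2 is complete for the round-complexity of malicious MPC. *EUROCRYPT*.

Balcer, V., Cheu, A., Joseph, M., and Mao, J. (2021). Connecting robust shuffle privacy and pan-privacy. *SODA*.

Beimel, A., Haitner, I., Nissim, K., and Stemmer, U. (2020). On the round complexity of the shuffle model. *TCC*.

Bharadwaj, A. and Cormode, G. (2021). Sample and threshold differential privacy: Histograms and applications. arXiv:2112.05693.

Bitansky, N., Erabelli, S., Garg, R., and Ishai, Y. (2025). Shuffling is universal: Statistical additive randomized encodings for all functions. IACR ePrint 2025/1442.

Bittau, A. et al. (2017). Prochlo: Strong privacy for analytics in the crowd. *SOSP*.

Brassard, G., Crépeau, C., and Wolf, S. (2003). Oblivious transfers and privacy amplification. *Journal of Cryptology*.

Cheu, A., Smith, A., Ullman, J., Zeber, D., and Zhilyaev, M. (2019). Distributed differential privacy via shuffling. *EUROCRYPT*.

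Cheu, A. and Ullman, J. (2021). The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*.

Cramer, R., Dodis, Y., Fehr, S., Padró, C., and Wichs, D. (2008). Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. *EUROCRYPT*.

Davidson, A. et al. (2022). STAR: Secret sharing for private threshold aggregation reporting. *CCS*.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*.

Erlingsson, Ú. et al. (2019). Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*.

Garg, S., Gentry, C., Halevi, S., and Raykova, M. (2014). Two-round secure MPC from indistinguishability obfuscation. *TCC*.

Goldwasser, S., Kalai, Y. T., and Rothblum, G. N. (2008). One-time programs. *CRYPTO*.

Goyal, V., Ishai, Y., Sahai, A., Venkatesan, R., and Wadia, A. (2010). Founding cryptography on tamper-proof hardware tokens. *TCC*.

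Halevi, S., Ishai, Y., Kushilevitz, E., and Rabin, T. (2023). Additive randomized encodings and their applications. *CRYPTO*.

Halevi, S., Lindell, Y., and Pinkas, B. (2011). Secure computation on the web: Computing without simultaneous interaction. *CRYPTO*.

Ishai, Y. and Kushilevitz, E. (2000). Randomizing polynomials: A new representation with applications to round-efficient secure computation. *FOCS*.

Ishai, Y. and Kushilevitz, E. (2002). Perfect constant-round secure computation via perfect randomizing polynomials. *ICALP*.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. (2006). Cryptography from anonymity. *FOCS*.

Ishai, Y., Kushilevitz, E., and Paskin, A. (2010). Secure multiparty computation with minimal interaction. *CRYPTO*.

Zhu, W., Kairouz, P., McMahan, B., Sun, H., and Li, W. (2020). Federated heavy hitters discovery with differential privacy. *AISTATS*.

## A Omitted technical material

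**Proof of Lemma 2.** Take a block with offset $(e_1,e_2,e_3)\ne0$. In characteristic two, it is accepted exactly when
$$e_2r^2+(e_2^2+e_1)r+(e_2^3+\mu e_2+e_1e_2+e_3)=0.$$
This is a nonzero polynomial in $r$ of degree at most two, so it has at most two roots. ∎

**Proof of Lemma 3.** The parity claim is immediate. Consider a vector $s$ of the correct parity with $k\ge1$ entries equal to 1. It arises from exactly $2^{k-1}$ of the $2^{2\lambda-2}$ equally likely pairs $(y,p)$. This count is the same for both pairs $(\alpha,\beta)$ with the given XOR. All other outcomes have $y=p$, which has probability at most $2^{1-\lambda}$. So the distribution of $s$ is within $2^{1-\lambda}$ of its distribution on the inputs $(\alpha\oplus\beta,0)$. ∎

**Proof of Lemma 4.** (a) Leaving out the key holder, bucket 1 has $\tau-1-\theta+s$ votes and bucket 0 has $\tau-2+\theta-s$. So bucket $b=[s\ge\theta]$ has a known tally of at least $\tau-1$. The output shows whether $\ell$ added to this tally. The analyst thus learns $u^b$ and computes $Au^b$.

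(b) In each histogram, the other members cast at most $2\tau-3$ votes. So at most one bucket receives $\tau-1$ or more of them, and no other bucket can be published. Call this bucket $b_g$ in histogram $g$, taking $b_g=0$ if there is none. The output of histogram $g$ is a function of the bit $u^{b_g}_g$.

Let $w$ be the more frequent value of $b_g$, breaking ties towards 0. Let $J=\{g:b_g=w\}$, so that $|J|\ge N/2$. Condition on $A$, on all of $u^w$, and on $u^{1-w}_g$ for $g\notin J$. This fixes $O$ and $K_w$.

Let $J'=\{g\in J:u^w_g=0\}$. The bits $u_g^{1-w}$ for $g\in J'$ are still independent and uniform. Hence $K_{1-w}$ is uniform whenever the columns $A_g$ with $g\in J'$ span $\mathbb F_2^\Lambda$.

Fix a nonzero $v\in\mathbb F_2^\Lambda$. Each $g\in J$ independently satisfies both $g\in J'$ and $v\cdot A_g\ne0$ with probability $1/3$. By a union bound over $v$, the columns fail to span with probability at most
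$$2^\Lambda(2/3)^{N/2}=2^\Lambda(4/9)^{\Lambda+\lambda}\le2^{-\lambda}.\qquad∎$$

**Proof of Lemma 5.** Let $t$ be the largest integer below $n/3$. Let $\mathbb F$ be a field whose order $q$ is a power of two with $3n\le q<6n$.

*Reduction to cubic polynomials.* Read the formulas for $\mathcal M$ as arithmetic formulas over $\mathbb F$. Replace each input bit by $\xi^{q-1}$, where $\xi$ is a variable of the client who holds it. Replace each coin by a sum of $n$ such powers, one from each client. These powers lie in $\{0,1\}$ whatever the variables are. Now apply Lemma 1, and replace each of its random field elements by a sum of $n$ variables, one from each client.

An honest client sets its variables to its input bits, to uniform bits for the coins, and to uniform field elements for the encoding. We obtain polynomials $P_o$ of degree at most three and total size $\mathrm{poly}(n,S)$, with the same number of variables for each client. They have the following property.

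(∗) Fix the variables of $T$ arbitrarily, and let $x'_T$ be its input variables raised to the power $q-1$. Then $(P_o(\xi))_o$ decodes to a sample of $\mathcal M(x_H,x'_T)$, and it can be generated from that sample.

*The protocol.* Fix distinct nonzero points $e_1,\dots,e_n\in\mathbb F$. Let $\mathcal C$ be the code of vectors $(Q(e_1),\dots,Q(e_n))$ with $\deg Q\le t$, and call $Q(0)$ the *secret* of this word. Choose weights $\gamma_i$ such that $\sum_i\gamma_iQ(e_i)=Q(0)$ whenever $\deg Q<n$. Let $(c_{ab})$ be an $n\times2n$ Cauchy matrix over $\mathbb F$, so that all its square submatrices are invertible.

Each client $a$ draws the following vectors independently, and sends their $i$th coordinates to client $i$:

- for each variable index $v$, a uniform word of $\mathcal C$ whose secret is its $v$th variable (a *sharing*);
- for each pair $(o,v)$, a uniform word of $\mathcal C$ and a uniform word $r^a$ of the dual code $\mathcal C^\perp$ (the *masks*);
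- for each $o$, a uniform vector $z^a\in\mathbb F^n$ with sum zero.

For a pair $(o,v)$, list the $n$ sharings with index $v$ and the $n$ masks in $\mathcal C$ as $\phi^1,\dots,\phi^{2n}$. Define
$$\Gamma_{o,v}(i)=\sum_{a,b}c_{ab}\,r^a_i\,\phi^b_i .$$
For each $o$, client $i$ announces
$$\gamma_iP_o(\text{the shares received by }i)+\sum_v\Gamma_{o,v}(i)+\sum_az^a_i .$$

Each announced bit is a polynomial of degree at most three in the received bits, with $\mathrm{poly}(n,S)$ terms. This gives the size bound. In an honest run, the $\Gamma$ and $z$ terms sum to zero over $i$. Since $3t<n$, the announcements for $o$ sum to $P_o(\xi)$.

*Privacy.* Fix a relay attack with $|T|\le t$, and let $Z$ be the messages from $H$ to $T$. Any $t$ coordinates of a sharing are independent of its secret. So $Z$ is independent of the honest variables, and we condition on it. Call a quantity *known* if it is a function of $Z$ and the attack.

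For each $o$, an honest client's $z^a$ makes the honest announcements uniform subject to their total. The $z$ terms contribute a known amount to that total. It therefore suffices to simulate the totals
$$\Sigma_o=\sum_{i\in H}\Big(\gamma_iP_o(\text{the shares received by }i)+\sum_v\Gamma_{o,v}(i)\Big).$$
Each vector sent by a corrupt client is an element of $\mathbb F^H$. Call it *valid* if it is the restriction of a word of the prescribed code.

*Claim.* If all corrupt vectors in $\Gamma_{o,v}$ are valid, then $\sum_{i\in H}\Gamma_{o,v}(i)$ is known. Otherwise it is uniform, even given all honest randomness other than the masks for $(o,v)$.

In the first case, extend the corrupt vectors to codewords. The sum of $\Gamma_{o,v}(i)$ over all $i$ then vanishes, and the terms with $i\in T$ are known.

In the second case, the same reasoning shows that the terms pairing two honest vectors have a known sum. The terms pairing two corrupt vectors are constants. With inner products taken over $H$, what remains is
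$$\sum_{a\text{ honest}}\Big\langle r^a,\sum_{b\text{ corrupt}}c_{ab}\phi^b\Big\rangle+\sum_{b\text{ honest}}\Big\langle\sum_{a\text{ corrupt}}c_{ab}r^a,\ \phi^b\Big\rangle .$$
Each honest mask occurs in exactly one of these inner products.

Given $Z$, an honest $r^a$ is uniform on a coset of the words of $\mathcal C^\perp$ that vanish on $T$. The vectors of $\mathbb F^H$ orthogonal to all such words are exactly the restrictions $\mathcal C|_H$. So the inner product containing $r^a$ is uniform unless its other argument lies in $\mathcal C|_H$.

Suppose some corrupt $\phi^b$ is invalid. There are at most $2t$ corrupt columns and more than $2t$ honest rows, so this submatrix of $(c_{ab})$ has full column rank. Working in the quotient $\mathbb F^H/\mathcal C|_H$, some honest $a$ must have $\sum_{b\text{ corrupt}}c_{ab}\phi^b\notin\mathcal C|_H$. Its inner product is uniform.

Suppose instead that some corrupt $r^a$ is invalid. The same argument applies with $\mathcal C$ and $\mathcal C^\perp$ exchanged. It uses the at most $t$ corrupt rows and the more than $t$ columns of honest masks. This proves the claim.

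The masks for different pairs $(o,v)$ are independent. If some corrupt sharing is invalid, the claim therefore makes all the totals $\Sigma_o$ independent and uniform.

Otherwise each corrupt sharing extends to a unique codeword, whose secret fixes the corresponding variable of $T$. For each $o$, there are then two possibilities. If a corrupt mask for $o$ is invalid, $\Sigma_o$ is uniform and independent of the rest. If not, $\Sigma_o$ equals $P_o(\xi)$ plus a known amount. The attack determines which case holds, and (∗) supplies the values $P_o(\xi)$ from one sample of $\mathcal M(x_H,x'_T)$. ∎

**Proof of Lemma 6.** We use the noisy maximum (Dwork and Roth, 2014). To the number of ones in each coordinate $v$, add an independent integer $Z_v\ge0$ with $\Pr[Z_v\ge k]=e^{-\epsilon k/2}$. Report the largest total, breaking ties by index.

With the other noise values fixed, $v$ wins exactly when $Z_v$ reaches an integer cutoff. Changing one client moves this cutoff by at most 2, so the rule is $(\epsilon,0)$-DP. With probability at least $0.95$, all the noise values are $O(\log(d)/\epsilon)$. For large $C$, the answer is then correct.

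Truncate the noise at $O(\log(d/\delta)/\epsilon)$, and generate it by comparing a string of fair coins with precomputed constants. With $O(\log(nd/\delta))$ coins per coordinate, the output distribution changes by at most $\delta/10$. Counting, addition and comparison have formulas of polynomial size. So we obtain a mechanism of size $\mathrm{poly}(n,d,\log(1/\delta))$ that is correct with probability at least $0.9$ and is $(\epsilon,(1+e)\delta/10)$-DP. Theorem 2(a) with $\eta=\delta/10$ completes the proof. ∎
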